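\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand\mE{\mathbb{E}}
\newcommand\mP{\mathbb{P}}
\newcommand\mR{\mathbb{R}}
\newcommand\tX{\widetilde{X}}
\newcommand\oG{\overline{G}}
\newcommand\oM{\overline{M}}
\newcommand\cR{\mathcal{R}}
\newcommand\cG{\mathcal{G}}
\newcommand\cQ{\mathcal{Q}}
\newcommand\cF{\mathcal{F}}
\newcommand\cV{\mathcal{V}}
\newcommand\sN{\mathsf{N}}
\newcommand\bU{\mathbf{U}}
\newcommand\bX{\mathbf{X}}
\newcommand\bD{\mathbf{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}

\begin{document}
\title{Decentralized Quadratic Learning in High Dimension: Two Nodes Need $\Theta(d^2)$ Bits to Beat the Peaceman--Rachford Rate}
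\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized quasi-Newton methods try to exploit curvature while exchanging only vectors. We determine how much communication is needed before this can help in the worst case. Two nodes with smooth, strongly convex costs on $\mR^d$ of condition number $\kappa$ can contract the error by $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per message, using Peaceman--Rachford splitting. We prove that improving the exponent of this rate by any fixed percentage requires $\Omega(d^2)$ bits, even for quadratic costs. Messages, local computation and randomization are unrestricted, and the bound applies already to the information that the messages reveal. It holds for large $d$, when $\kappa\ge4$ and both $\kappa$ and $\log(1/\epsilon)$ are at most a small fixed power of $d$, where $\epsilon$ is the target accuracy. Conversely, for quadratic costs and large $\kappa$, $\mathcal{O}(d^2)$ bits give any prescribed constant speedup. In the same regime, with $\kappa\ge7$ and small $\epsilon$, every algorithm on a path of $n$ nodes with $B$-bit links needs $\Omega(\min\{n\sqrt\kappa\log(1/\epsilon),\,n+d^2/B\})$ iterations.
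\end{abstract}

\section{Introduction}
In decentralized learning, $n$ nodes of a connected network hold private costs $f_i$ and exchange messages with their neighbors in order to find
\begin{equation}\label{problem}
x^*=\arg\min_{x\in\mR^d}~F(x)\triangleq\frac1n\sum_{i=1}^nf_i(x).
\end{equation}
Accelerated first-order methods send $d$ numbers at a time, and their number of rounds grows like the square root of the condition number $\kappa$. Newton-type methods can be far less sensitive to $\kappa$, but a Hessian has of order $d^2$ entries. This paper asks whether any worst-case benefit of curvature can be had for less than the price of a Hessian.

\subsection{Decentralized Second-Order Algorithms}
Zhang, Liu, So and Ling \cite{part1,part2} combine gradient tracking and variance reduction with locally built quasi-Newton matrices. Their methods send two vectors per iteration, converge linearly and perform well in experiments, but the proved dependence on $\kappa$ is no better than that of first-order methods. In \cite[Remark 1]{part1} they contrast this with Berglund, Magn\'usson and Johansson \cite{berglund}, who obtain a better dependence on quadratics by communicating second-order information. Other methods solve local subproblems \cite{dane,disco} or transmit compressed Hessians \cite{fednl}. These works leave open whether a better Hessian approximation, or a better encoding, could improve the worst-case rate with subquadratic communication.

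\subsection{Lower Bounds}
The bounds of order $\sqrt\kappa\log(1/\epsilon)$ in \cite{as,scaman} restrict the iterates to certain spans, so they do not cover general sketches or codes. Matrix-vector lower bounds \cite{bhsw,dem,shamir} remove the span condition but restrict access to the data. For arbitrary messages, Tsitsiklis and Luo \cite{tl} proved that $\Omega(d\log(1/\epsilon))$ bits are needed, and \cite{vww,ghadiri} study how the total communication depends on the bit length of the input. Quadratic lower bounds for a \emph{single} round appear in \cite{as,dks}. Arjevani and Shamir \cite{as} ask for lower bounds for several rounds without structural assumptions. For the related problem of matrix recovery from noisy linear measurements, \cite{kw} obtains a nearly logarithmic round lower bound.

We answer the question of \cite{as} for smooth, strongly convex costs, provided that $\kappa\ge4$ and that $\kappa$ and $\log(1/\epsilon)$ are at most a small power of $d$. For two nodes, the answer has the optimal order of the bit budget and the exact linear rate. With $o(d^2)$ bits, no protocol has a better rate exponent than Peaceman--Rachford splitting, up to a factor $1+o(1)$. In particular, there is no superlinear phase in this range of accuracies. With $\mathcal{O}(d^2)$ bits, the rate can be beaten on ill-conditioned quadratics. Table \ref{tab} compares the lower bounds.

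\begin{table}[h]
\centering
\caption{Lower bounds for quadratic costs. The last row assumes $4\le\kappa\le d^{c_0}$ and $\log(1/\epsilon)\le d^{c_0}$; $q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$.}
\label{tab}
\begin{tabular}{c|c|c}
\hline
Reference & Algorithms covered & Conclusion\\ \hline
\cite{as,scaman} & span conditions & $\Omega(\sqrt\kappa\log\frac1\epsilon)$ rounds\\
\cite{dem,shamir} & matrix-vector queries & $\Omega(\sqrt\kappa\log\frac1\epsilon)$ queries\\
\cite{as,dks} & arbitrary, at most $cd^2$ bits & one round is not enough\\
Theorem \ref{main} & arbitrary, at most $c_\xi d^2$ bits & $(1-\xi)\frac{\log(1/(60\epsilon))}{2\log(1/q)}-2$ messages\\ \hline
\end{tabular}
\end{table}

The difficulty is that $cd^2$ bits do reveal a constant fraction of the information in a typical Hessian-vector product. An argument that loses this fraction in every round stops after $\mathcal{O}(1)$ rounds. We instead describe the posterior law of the solution accurately enough to see that a message removes only a fraction $1-q^2$ of its variance, up to a small relative error.

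The proof builds on several known ideas. Step I is inspired by density-restoring partitions \cite{gpw} and by Austin's decomposition of a measure into concentrated pieces \cite{austin}. The fixed point in Step III is the coherent potential approximation \cite{soven}, known in free probability as subordination \cite{bms}. Its justification conditions on an alternating path, as in pointer chasing \cite{nw}. Our contribution is a regularization under which this description is valid for the posteriors of an arbitrary protocol.

\textbf{Notations.} $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|z\|_A^2=z^TAz$. We write $\Sym A=(A+A^T)/2$ and identify a scalar with that multiple of $I$. Lipschitz constants, inner products and quadratic forms on matrix spaces refer to the Frobenius norm. For a positive semidefinite quadratic form $\cQ$, $\tr\cQ$ and $\|\cQ\|$ are the trace and norm of its matrix. $\|\cdot\|_{L^2}$ is the root mean square, $D(\cdot\|\cdot)$ is relative entropy, and $I(\cdot\,;\cdot)$ is mutual information. Logarithms are natural. The letters $C,c$ denote positive absolute constants that may change between occurrences.

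\section{Problem Formulation and Hard Instances}
This section specifies the costs and protocols, and then constructs the instances used in the lower bound.

\subsection{Problem Formulation}
\begin{assumption}[Costs]\label{costs}
Each $f_i$ is $\kappa$-smooth and $1$-strongly convex. Moreover, $\|\nabla F(0)\|\ge1$ and $\|\nabla f_i(0)\|\le\kappa$.
\end{assumption}
The gradient bounds serve only to fix the word length in the upper bounds. A point $\hat x$ is \emph{$\epsilon$-optimal} if $F(\hat x)-F(x^*)\le\epsilon\,(F(0)-F(x^*))$. Throughout,
\[
k=\sqrt\kappa,\qquad q=\frac{k-1}{k+1}.
\]

Unless stated otherwise, $n=2$. Each node knows its own cost completely. In a \emph{protocol} with $R$ messages, the nodes speak in turn. Each message belongs to a finite alphabet, and its law is an arbitrary measurable function of the sender's cost, the earlier messages and public coins. This includes private randomization. At the end, a designated node computes the output from all that it knows.

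For random costs, the \emph{information cost} is the mutual information between $(f_1,f_2)$ and the transcript, given the public coins. It is at most the number of bits sent. Simultaneous exchanges are covered too: $R$ such rounds can be arranged into $R+1$ alternating messages, by letting each speaker send its messages for two consecutive rounds.

\subsection{A Family of Hard Instances}
Let $d=2p$; for odd $d$, add a coordinate with cost $x_d^2/2$. Let $\gamma$ be the law of a skew-symmetric $p\times p$ matrix with independent $N(0,2/p)$ entries above the diagonal. Draw $X_1,X_2$ independently from $\gamma$ conditioned on $\|X\|\le5$. The matrices $U_i=(I-X_i)(I+X_i)^{-1}$ are orthogonal. Fix a unit vector $e$ and set
\begin{gather}
f_i(x)=\frac12x^TH_ix-\frac{(k+1)^2}{4}e^Tx,\label{instance}\\
H_1=\frac{\kappa+1}2I-\frac{\kappa-1}2\begin{bmatrix}0&U_1^T\\U_1&0\end{bmatrix},\qquad
H_2=\frac{\kappa+1}2I-\frac{\kappa-1}2\begin{bmatrix}0&U_2\\U_2^T&0\end{bmatrix}.\notag
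\end{gather}
The eigenvalues of $H_i$ are $1$ and $\kappa$, so Assumption \ref{costs} holds. We next pass to a system that is linear in $X_1,X_2$. With $k_\pm=(k\pm1/k)/2$, define
\[
K=\begin{bmatrix}k_+I&-k_-I\\-k_-I&k_+I\end{bmatrix},\quad
\bU=\begin{bmatrix}0&U_2\\U_1&0\end{bmatrix},\quad
\bX=\diag(X_1,X_2),\quad G=(K+\bX)^{-1}.
\]
The eigenvalues of $K$ are $1/k$ and $k$, each with multiplicity $p$. Hence $\|G\|\le k$ and $\tr(K+I)^{-1}=p$.

\begin{lemma}\label{reduction}
Let $b=(I+K)e$, $z^*=Gb$ and $y^*=e+\frac12(I-K)(z^*-e)$. Then
\[
F(x)-F(x^*)=\frac{(k+1)^2}{8}\|(I-q\bU)^Tx-y^*\|^2,\qquad
\frac14(I-K)^2=\frac{(k-1)^2}{4k}K.
\]
\end{lemma}
\begin{proof}
We have $\frac12(H_1+H_2)=\frac{(k+1)^2}4(I-q\bU)(I-q\bU)^T$. Completing the square gives the first identity with $(I-q\bU)^{-1}e$ in place of $y^*$. The matrix $(I+K)^{-1}(I-K)$ is $q$ times the swap of the two blocks, so
\[
I-q\bU=2(I+K)^{-1}(K+\bX)(I+\bX)^{-1}.
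\]
Thus $(I-q\bU)^{-1}e=\frac12(I+\bX)z^*=\frac12(b+(I-K)z^*)=y^*$. The second identity holds on both eigenspaces of $K$.
\end{proof}

\section{Complexity Analysis}
\subsection{Preliminaries}
For a subspace $E\subseteq\mR^p$, let $P$ be the projector onto $E^\perp$ and let $\gamma_E$ be the law of $PXP$ for $X\sim\gamma$. We identify operators on $E^\perp$ with their extensions by zero. Fix $\rho\in(0,1)$ and $\bar\rho=\sqrt{1-\rho^2}$ by $\bar\rho/\rho=1/20000$. If $\tX\sim\nu$ and $Z\sim\gamma_E$ are independent, $\sN\nu$ denotes the law of $\rho\tX+\bar\rho Z$. We use the following standard facts \cite{ledoux,bgl}.
\begin{itemize}
\item[(G1)] $\gamma_E(\|Z\|>5)\le e^{-p/8}$. Indeed, $\gamma$ is the law of $(A-A^T)/\sqrt p$ for a standard Gaussian matrix $A$, and $\mP(\|A\|>2\sqrt p+t)\le e^{-t^2/2}$.
\item[(G2)] Under $\gamma_E$ or $\gamma\otimes\gamma$, possibly conditioned on a convex set, every $1$-Lipschitz $h$ satisfies $\log\mE e^{t(h-\mE h)}\le2t^2/p$ and $\operatorname{Var}h\le4/p$.
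\item[(G3)] $D(\sN\nu\|\gamma_E)\le\rho^2D(\nu\|\gamma_E)$, and likewise for any centered Gaussian reference law.
\item[(G4)] $D(\nu'\|\nu)\ge\mE_{\nu'}h-\log\mE_\nu e^h$.
\end{itemize}

\subsection{Main Theorem}
\begin{theorem}\label{main}
There is an absolute constant $c_0>0$ such that, for every $\xi\in(0,1)$, there are $c_\xi>0$ and $d_\xi$ with the following property. Let
\[
d\ge d_\xi,\qquad 4\le\kappa\le d^{c_0},\qquad \exp(-d^{c_0})\le\epsilon\le1/60,
\]
and draw the costs as in \eqref{instance}. If a protocol has information cost at most $c_\xi d^2$ and uses
\begin{equation}\label{rounds}
R\le(1-\xi)\frac{\log(1/(60\epsilon))}{2\log(1/q)}-2
\end{equation}
messages, then its output is $\epsilon$-optimal with probability at most $\xi$.
\end{theorem}

The next statement, which follows from known algorithms, shows that neither the rate nor the order $d^2$ can be improved.

\begin{proposition}\label{upper}
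Let Assumption \ref{costs} hold with $n=2$, $\kappa\ge4$ and $\epsilon\le1/2$. Call a message short if it has $\mathcal{O}(d\log(d\kappa/\epsilon))$ bits.
\begin{itemize}
\item[(i)] An $\epsilon$-optimal point can be found with $\big\lceil\frac{\log(36\kappa^5/\epsilon)}{2\log(1/q)}\big\rceil$ short messages.
\item[(ii)] For quadratic costs and any $\lambda\in(0,1]$, it can be found with one message of $\mathcal{O}(d^2\log(2/\lambda))$ bits and $\mathcal{O}(\sqrt{1+\lambda\kappa}\log(1/\epsilon))$ short messages.
\end{itemize}
\end{proposition}

In the regime of Theorem \ref{main}, all the short messages together have $o(d^2)$ bits. Thus, when $\log(1/\epsilon)/\log\kappa\to\infty$, the optimal number of messages among protocols with $o(d^2)$ bits is
\[
(1+o(1))\frac{\log(1/\epsilon)}{2\log(1/q)},
\]
which is about $\frac14\sqrt\kappa\log(1/\epsilon)$ for large $\kappa$. By (ii) with a small constant $\lambda$, a constant number of bits per Hessian entry reduces this by any prescribed factor on quadratics, once $\kappa$ is large.

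\begin{corollary}\label{path}
There are absolute constants $d_0,\epsilon_0>0$ such that the following holds for $d\ge d_0$, $7\le\kappa\le d^{c_0}$ and $\exp(-d^{c_0})\le\epsilon\le\epsilon_0$. Consider a path of $n\ge2$ nodes whose edges carry $B$ bits in each direction per iteration. Suppose that, on every quadratic instance satisfying Assumption \ref{costs}, a designated node outputs an $\epsilon$-optimal point with probability at least $2/3$. Then the number of iterations is
\[
\Omega\Big(\min\Big\{n\sqrt\kappa\log\frac1\epsilon,\ n+\frac{d^2}B\Big\}\Big).
\]
\end{corollary}

\begin{remark}
The framework of \cite{part1}, run with $\ell$-bit words, has $B=2d\ell$. In the regime of Corollary \ref{path}, no choice of Hessian inverse approximations, memory size or batch size improves on the order $n\sqrt\kappa\log(1/\epsilon)$ in the worst case before $\Omega(d/\ell)$ iterations have passed. Some finiteness condition on the messages is necessary, because one real number can encode a whole Hessian.
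\end{remark}

\subsection{Proof of the Lower Bound}
The proof has four steps. Step I reduces arbitrary posteriors to regular ones. Step II studies the resolvent of one regular matrix. Step III combines the two nodes and bounds the progress made by one message. Step IV is an induction on the number of messages.

Given $\xi$, we take $\alpha=c\xi^2\le1/100$ with $c$ small. Then we take $\delta,\theta\in(0,\alpha]$ small in terms of $\alpha$, and finally $p$ large. The symbol $\Lambda$ denotes a quantity bounded by $(k\log p)^C$, and may change between occurrences. Only finitely many exponents $C$ occur. We choose $c_0\le1/100$ so small that each $\Lambda$ is at most $p^{1/40}$ for large $p$. With
\[
\omega=p^{-1/10},
\]
we then have $\Lambda p^{-1/8}\le\omega$ and $k\sqrt\omega=o(1)$.

\subsubsection{\bf Step I}
A \emph{state} records what is publicly known about the matrix of one node. It consists of a subspace $E$, a skew-symmetric $X^0$ with $PX^0P=0$, and the law $\nu$ of a skew-symmetric operator $\tX$ on $E^\perp$. We require that $X=X^0+\tX$ satisfy $\|X\|\le5$ almost surely, and that $D(\nu)\triangleq D(\nu\|\gamma_E)$ be finite. Then $\|\tX\|\le5$ and $\|X^0\|\le10$. We denote the state by $\nu$ and define its potential
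\begin{equation}\label{potential}
\Phi(\nu)=D(\nu)-\rho^{-1}D(\sN\nu)+\delta p\dim E\ \ge\ \delta p\dim E,
\end{equation}
where the inequality is (G3). We use two kinds of \emph{refinement} of a state into a random state $\nu'$. Both preserve the law of $X$ on average.

First, we may condition on a finite-valued random variable $M$. Then
\begin{equation}\label{split}
\mE\Phi(\nu')=\Phi(\nu)+I(\tX;M)-\rho^{-1}I(\rho\tX+\bar\rho Z;M).
\end{equation}
Second, we may \emph{query} a unit vector $v\in E^\perp$. This means that we condition on $a=\tX v$, add $v$ to $E$, and move $av^T-va^T$ from $\tX$ to $X^0$. Under $\gamma_E$, the answer and the remaining matrix are independent. Let $D_a$ be the divergence of the law of $a$ from its Gaussian law. The chain rule gives $D(\nu)=D_a+\mE D(\nu')$. It also gives $D(\sN\nu)\le\rho^2D_a+\mE D(\sN\nu')$. Here we apply (G3) to the noisy answer, and use convexity to replace conditioning on the noisy answer by conditioning on $a$. Hence
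\begin{equation}\label{query}
\mE\Phi(\nu')\le\Phi(\nu)+\delta p-(1-\rho)D_a.
\end{equation}

An \emph{$r$-query event} is an event decided by $r$ adaptively chosen products $\tX v$. A state is \emph{regular} if it has the following two properties.
\begin{itemize}
\item[(R1)] For every $r$ and every $r$-query event $\mathcal A$, $\ \nu(\mathcal A)\le e^{-p}+e^{2+\delta rp}\gamma_E(\mathcal A)^{1-\rho}$.
\item[(R2)] For every $1$-Lipschitz $h$, the function $g(\tX)=\mE_Zh(\rho\tX+\bar\rho Z)$ satisfies $\log\mE_\nu e^{t(g-\mE_\nu g)}\le1+4t^2/p$ for all $t\ge0$.
\end{itemize}
The \emph{initial state} has $E=\{0\}$ and $\nu=\gamma(\cdot\mid\|X\|\le5)$. Since $\nu\le2\gamma$, it satisfies (R1) and $\Phi\le1$. It satisfies (R2) by (G2).

\begin{lemma}\label{regular}
Let $\phi(X)$ be bounded and measurable, and let $\beta>0$. If $\mE_\nu\phi\le\beta\Phi(\nu)$ holds for every regular state, then it holds for every state.
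\end{lemma}
\begin{proof}
Suppose that $s=\sup_\nu(\mE_\nu\phi-\beta\Phi(\nu))$ is positive; it is finite by \eqref{potential}. Let $\epsilon_*\in(0,e^{-p}]$ be chosen below, depending only on $p$. Take a state $\nu$ whose value exceeds $\max\{0,s-\beta\epsilon_*\}$. No finite sequence of refinements can lower its expected potential by $\epsilon_*$, since the average value would then exceed $s$. We show that $\nu$ is regular, which is a contradiction.

For (R1), we may assume $\pi=\nu(\mathcal A)>e^{-p}$. Condition on the indicator of $\mathcal A$. By \eqref{split}, this costs at most the entropy of the indicator, which is at most $\pi\log(e/\pi)$. If $\mathcal A$ occurs, make its queries, after orthonormalizing them. The answers then lie in a set of Gaussian probability $\gamma_E(\mathcal A)$. By the chain rule, the expected sum of the terms $D_a$ is at least $-\log\gamma_E(\mathcal A)$. Thus \eqref{query} gives
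\[
-\pi\le-\epsilon_*\le\pi\big[\log(e/\pi)+\delta rp+(1-\rho)\log\gamma_E(\mathcal A)\big],
\]
which implies (R1).

For (R2), assume $\mE_\nu g=0$, so that $|g|\le10\sqrt p$ almost surely. Put $\psi(t)=\log\mE_\nu e^{tg}$. The claim is trivial for $t\ge t_1=3p^{3/2}$. For $t\le t_1$, let $\nu_t$ be proportional to $e^{tg}\nu$. Its density with respect to $\nu$ is at most $H=\exp(20t_1\sqrt p)$. Let $\pi=\sqrt{\epsilon_*}\le1/(2H)$, and write $\nu=\pi\nu_t+(1-\pi)\nu''$. Bounding relative entropy by $\chi^2$ gives $(1-\pi)D(\nu''\|\nu)\le2\pi^2H$. Applying \eqref{split} to this mixture, we obtain
\[
\rho^{-1}D(\sN\nu_t\|\sN\nu)\le D(\nu_t\|\nu)+\zeta,\qquad\zeta=(2H+1)\sqrt{\epsilon_*}.
\]
Now $D(\nu_t\|\nu)=t\mE_{\nu_t}g-\psi(t)$. By (G4) with the function $\rho th$, and (G2) applied to $Z$,
\[
D(\sN\nu_t\|\sN\nu)\ge\rho t\,\mE_{\nu_t}g-\psi(\rho t)-2\bar\rho^2\rho^2t^2/p.
\]
Therefore $\psi(t)\le\rho^{-1}\psi(\rho t)+2\bar\rho^2\rho t^2/p+\zeta$. Iterate this $j$ times. Since $\bar\rho^2\rho/(1-\rho)\le2$, and $\psi(u)\le50pu^2$ by Hoeffding's lemma,
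\[
\psi(t)\le50p\,t_1^2\rho^j+4t^2/p+j\rho^{-j}\zeta.
\]
Choose $j$ so that the first term is at most $1/2$, and then $\epsilon_*$ so that the last is at most $1/2$.
\end{proof}

\subsubsection{\bf Step II}
Call an operator $\Omega$ on $E^\perp$ \emph{admissible} if
\[
\Sym\Omega\succeq I/k,\quad\|\Omega\|\le\Lambda,\quad\Omega=I+\Delta+\Xi,\quad\|\Delta\|\le\alpha,\quad\operatorname{rank}\Xi\le3\theta p.
\]
Put $\cR=(\tX+\Omega)^{-1}$, so that $\|\cR\|\le k$. For a fixed operator $S$, define
\[
T_S=(\tX-S)-(\tX-S)\cR(\tX-S)=(\tX-S)\cR(\Omega+S).
\]
Whenever $N=(\Omega+S)^{-1}$ exists, the resolvent identity gives
\begin{equation}\label{tmatrix}
\cR=N-NT_SN.
\end{equation}

\begin{lemma}\label{onenode}
Let $\nu$ be regular with $\dim E\le\theta p$, let $\Omega$ be admissible, and put $S=(\mE_\nu\cR)^{-1}-\Omega$. Then $\|S-I\|\le\alpha$ and $\mE_\nu T_S=0$. There is also an event $\cG$ with $\nu(\cG)\ge1-e^{-cp}$ such that, for every positive semidefinite quadratic form $\cQ$ and every $s>0$,
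\begin{equation}\label{quadratic}
\nu\Big(\cG\cap\Big\{\cQ(T_S)>\frac Cp(\tr\cQ+s\|\cQ\|)\Big\}\Big)\le e^{2-s}.
\end{equation}
\end{lemma}
\begin{proof}
Since $\Sym\mE_\nu\cR\succ0$, the operator $S$ is well defined, and \eqref{tmatrix} gives $\mE_\nu T_S=0$.

\emph{The good event.} Let $\cG=\{\|\tX\|\le5,\ \|\cR\|\le1000\}$. Let $V_1$ be spanned by the eigenvectors of $\Sym\Omega$ with eigenvalue below $1/2$, and let $V_2=(I+\Delta)V_1+\ran\Xi$. Then $\dim V_1\le3\theta p$ and $\dim V_2\le6\theta p$. For a unit vector $v\in V_1$, the variable $\frac p2\dist(\tX v,V_2)^2$ is, under $\gamma_E$, at least a $\chi^2$ variable with $0.8p$ or more degrees of freedom. So the one-query event $\dist(\tX v,V_2)\le1$ has Gaussian probability at most $e^{-cp}$. Take a $1/10$-net of the unit sphere of $V_1$ with at most $21^{3\theta p}$ points. By (R1), (G1) and a union bound, with probability $1-e^{-cp}$ under both $\nu$ and $\gamma_E$, we have $\|\tX\|\le5$ and
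\[
\dist(\tX v,V_2)\ge\|v\|/2\quad\text{for all }v\in V_1.
\]
Assume this, and let $u$ be a unit vector with $\|(\tX+\Omega)u\|=t$. Write $u=u_1+u_2$ with $u_1\in V_1$ and $u_2\perp V_1$. From $u^T\Omega u\le t$ we get $\|u_2\|^2\le2t$. Hence
\[
\tfrac12\|u_1\|\le\dist(\tX u_1,V_2)\le t+7\sqrt{2t},
\]
which forces $t>1/1000$. Thus $\cG$ has probability $1-e^{-cp}$ under both laws.

\emph{The Gaussian mean.} Let $\tau=\frac2p\mE_{\gamma_E}\tr\cR\in(0,2k]$ and $N=(\Omega+\tau)^{-1}$. Gaussian integration by parts gives
\[
\mE_{\gamma_E}[\tX\cR]=\frac2p\mE_{\gamma_E}\big[(\tr\cR-\cR^T)\cR\big].
\]
By (G2), $\operatorname{Var}(\tr\cR)\le4k^4$. Thus $\|\mE_{\gamma_E}[(\tX-\tau)\cR]\|\le6k^3/p$ and $\|\mE_{\gamma_E}T_\tau\|\le\Lambda/p$. By \eqref{tmatrix}, $|\tau-\frac2p\tr N|\le\Lambda/p$.

The operator $N$ agrees with $(1+\tau+\Delta)^{-1}$ on a subspace of codimension at most $3\theta p$ in $E^\perp$. For unit vectors $v$ in that subspace,
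\[
|(1+\tau)v^TNv-1|\le\frac\alpha{1+\tau-\alpha}.
\]
For all unit vectors, $0\le v^TNv\le1/\tau$. Computing the trace in an adapted basis gives first $\tau(1+\tau)\ge1.9$, so $\tau\ge0.9$. It then gives $|\tau(1+\tau)-2|\le1.2\alpha+C\theta+o(1)$. Since $\tau(1+\tau)-2=(\tau-1)(\tau+2)$, we get $|\tau-1|\le\alpha/2$.

\emph{Transfer to $\nu$.} Fix unit vectors $u,v$ and let $L=I+N(\tX-\tau)$. Then $L^{-1}=I-\cR(\tX-\tau)$ and $T_\tau=(\tX-\tau)L^{-1}$. On $\cG$, both $L$ and $L^{-1}$ have norm at most $C$. Gradient descent on $\|Lx-v\|^2$ therefore computes, from $r=\mathcal{O}(\log(1/\alpha))$ products with $\tX=-\tX^T$, a number $\phi$ such that $|\phi-u^TT_\tau v|\le\alpha/20$ on $\cG$.

On $\cG$, the function $u^TT_\tau v$ is bounded by $C$ and is $C$-Lipschitz, by the resolvent identity. Extend it with the same bounds. The extension has Gaussian mean $o(1)$, because $\cG^c$ is exponentially unlikely and $\|T_\tau\|\le\Lambda(1+\|\tX\|)$. So (G2) gives $\gamma_E(|\phi|>\alpha/5)\le e^{-c\alpha^2p}$. For small $\delta$, (R1) makes this event exponentially unlikely under $\nu$ as well. Since $u,v$ were arbitrary, $\overline T=\mE_\nu T_\tau$ has norm at most $\alpha/4+o(1)$. By \eqref{tmatrix},
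\[
S=\tau+\overline T(I-N\overline T)^{-1},
\]
and hence $\|S-I\|\le\alpha$.

\emph{Concentration.} Let $\cG^+$ consist of the complex skew-symmetric operators within spectral distance $1/2000$ of a point of $\cG$. On $\cG^+$, the rational map $\tX\mapsto T_S$ is holomorphic, has spectral norm at most $C$, and is $C$-Lipschitz. Fix a real matrix $\Theta$ with $\|\Theta\|_F=1$. Extend $\operatorname{Re}\langle\Theta,T_S\rangle$ from $\cG^+$ to a $C$-Lipschitz function $f$ with $|f|\le C\sqrt p$. With independent $Z,Z'\sim\gamma_E$, apply (R2) to the $C$-Lipschitz function
\[
h(Y)=\mE_{Z'}f\big((Y+\mathrm{i}\bar\rho Z')/\rho\big),\quad\text{for which}\quad
g(\tX)=\mE_{Z,Z'}f\big(\tX+(\bar\rho/\rho)(Z+\mathrm{i}Z')\big).
\]
The law of $Z+\mathrm{i}Z'$ and the event $\|Z+\mathrm{i}Z'\|\le10$ are invariant under multiplication by complex numbers of modulus one. By the mean value property and (G1), $|g-\langle\Theta,T_S\rangle|\le e^{-cp}$ on $\cG$. Also $|\mE_\nu g|\le e^{-cp}$, because $\mE_\nu T_S=0$ and $\|T_S\|\le\Lambda$. After rescaling, (R2) yields
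\[
\mE_\nu\big[1_{\cG}\,e^{\langle\Theta,T_S\rangle}\big]\le\exp(2+C_1\|\Theta\|_F^2/p)\quad\text{for all real }\Theta,
\]
with an absolute constant $C_1$. As in \cite{hkz}, average this over a centered Gaussian $\Theta$ with covariance $p\cQ/(4C_1\|\cQ\|)$. Using $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$, we get
\[
\mE_\nu\Big[1_{\cG}\exp\frac{p\,\cQ(T_S)}{8C_1\|\cQ\|}\Big]\le\exp\Big(2+\frac{\tr\cQ}{2\|\cQ\|}\Big).
\]
Markov's inequality gives \eqref{quadratic}.
\end{proof}

\subsubsection{\bf Step III}
Call a pair of states \emph{good} if both are regular and $\dim E_i\le\theta p$. In this step, $X_1$ and $X_2$ are independent and follow a good pair. Let $J_i$ embed $E_i^\perp$ in the $i$-th block of $\mR^{2p}$. For operators $S_i$ on $E_i^\perp$ with $\|S_i-I\|\le\alpha$, define
\begin{gather*}
\Sigma_i=X_i^0+S_i,\quad\oM=K+\diag(\Sigma_1,\Sigma_2),\quad\oG=\oM^{-1},\quad\Gamma_i=J_i(\Sym S_i)J_i^T,\quad\Gamma=\Gamma_1+\Gamma_2,\\
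\bD_i=J_i(\tX_i-S_i)J_i^T,\qquad G_i=(\oM+\bD_i)^{-1},\qquad A_i=G_i\oM-I=-G_i\bD_i.
\end{gather*}
Thus $G^{-1}=\oM+\bD_1+\bD_2$ and $\Sym\oM=K+\Gamma$. All these matrices have norm at most $\Lambda$. Let $\Sigma_i'$ equal $S_i$ on $E_i^\perp$ and the identity on $E_i$. Then
\begin{equation}\label{lowrank}
\|\Sigma_i'-I\|\le\alpha,\qquad\operatorname{rank}(\Sigma_i-\Sigma_i')\le2\theta p.
\end{equation}

\begin{lemma}\label{medium}
One can choose $S_1,S_2$ so that $A_i=-\oG J_iT_iJ_i^T$, where $T_i$ is a function of $X_i$ with mean zero that satisfies \eqref{quadratic} for an event $\cG_i$ of probability $1-e^{-cp}$. Moreover, for every vector $v$ and $\{i,i'\}=\{1,2\}$,
\begin{equation}\label{energy}
\|A_iv\|^2_{K+\Gamma_{i'}}=\|v\|^2_{\Gamma_i}+(A_iv)^T(\oM-2K-2\Gamma_{i'})v.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Omega_1$ be the Schur complement of $K+\diag(X_1^0,\Sigma_2)$ onto $\ran J_1$. Then $J_1^TG_1J_1=(\tX_1+\Omega_1)^{-1}$, $\Sym\Omega_1\succeq I/k$ and $\|\Omega_1\|\le\Lambda$. Eliminate first the second block and then $E_1$. By \eqref{lowrank}, $\Omega_1$ differs by rank at most $3\theta p$ from the compression to $E_1^\perp$ of
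\[
k_+-k_-^2(k_++\Sigma_2')^{-1}=I+(k_+-1)(\Sigma_2'-I)(k_++\Sigma_2')^{-1},
\]
where we used $k_-^2=k_+^2-1$. The last term has norm at most $\alpha$. So $\Omega_1$ is admissible, and it depends continuously on $S_2$. Define $\Omega_2$ symmetrically.

By Lemma \ref{onenode}, the continuous map with components $(\mE(\tX_i+\Omega_i)^{-1})^{-1}-\Omega_i$ sends the product of the two balls $\|S_i-I\|\le\alpha$ into itself. Take a fixed point, by Brouwer's theorem, and let $T_i=T_{S_i}$. The formula for $A_i$ follows from $G_i=\oG-\oG(\bD_i-\bD_iG_i\bD_i)\oG$.

Finally, $z=v+A_iv$ satisfies $G_i^{-1}z=\oM v$, and $\Sym G_i^{-1}=K+\Gamma_{i'}$. Expanding $\|z\|^2_{K+\Gamma_{i'}}=z^T\oM v$ gives \eqref{energy}.
\end{proof}

Fix this choice of $S_1,S_2$. The next lemma shows that $\oG$ and $G_1$ describe the posterior means of the solution.

\begin{lemma}\label{posterior}
For any fixed $b$, put $z^*=Gb$, $m=\oG b$, $w=z^*-m$ and $\varphi=\|m\|_\Gamma^2$. For every fixed $u$ with $\|u\|_K=1$,
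\begin{equation}\label{three}
\big\|\,\|\mE[w|X_1]-A_1m\|_K\big\|_{L^2}\le\omega\sqrt\varphi,\qquad
\|u^TKw\|_{L^2}\le\omega\sqrt\varphi,\qquad
\big\|\,\|w\|_K^2-\varphi\big\|_{L^2}\le\omega\varphi.
\end{equation}
In addition, $\|\mE G-\oG\|\le\omega$.
\end{lemma}
\begin{proof}
Let $x_0=(J_1J_1^T+J_2J_2^T)m$, so that $\bD_im=\bD_ix_0$ and $A_im=A_ix_0$. If $\varphi=0$, then $x_0=0$ and $w=0$. Otherwise scale $b$ so that $\varphi=1$ and $\|x_0\|^2\le2$.

\emph{An alternating path.} Let $i_1,i_2,\ldots$ alternate between $1$ and $2$, and put $j_*=\lceil3k\log p\rceil$. We construct $x_1,\ldots,x_{j_*}$, writing $\cF_j=(x_1,\ldots,x_j)$ for the history. Let $y_j=A_{i_j}x_{j-1}$, and let $Q_j$ project onto the top $\lceil\sqrt p\rceil$ eigenvectors of $\mE[y_jy_j^T|\cF_{j-1}]$. Let $x_j$ be $(I-Q_j)y_j$ rounded to the grid $p^{-2}\mathbb{Z}^{2p}$, and let $r_j=y_j-x_j$. Then $\|r_j\|\le\|Q_jy_j\|+1/p$ and
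\begin{equation}\label{flat}
\mE[x_jx_j^T|\cF_{j-1}]\preceq\Lambda p^{-1/2}(1+\|x_{j-1}\|^2)I.
\end{equation}
Each $x_j$ is a function of $\cF_{j-1}$ and $X_{i_j}$. Hence $X_1$ and $X_2$ remain independent given any history. Also $\|x_j\|\le\Lambda^{j+1}$ always, so there are at most $e^{\Lambda p}$ histories. Let $s_*=1+\max_{0\le j\le j_*}\mE\|x_j\|^2$.

\emph{The discarded parts are small.} We claim that
\begin{equation}\label{discard}
\mE\|r_j\|^2\le\Lambda p^{-1/2}s_*.
\end{equation}
For $j=1$, apply \eqref{quadratic} with $s=\sqrt p$ to $\|Q_1A_{i_1}x_0\|^2$. For $j\ge2$, fix a value $h$ of $\cF_{j-2}$ and consider the quadratic form
\[
\cQ_h(A)=\mE\big[\|Q_jAx_{j-1}\|^2\,\big|\,\cF_{j-2}=h\big]
\]
in a deterministic matrix $A$. Given $h$, the pair $(Q_j,x_{j-1})$ depends only on the matrix of node $i_{j-1}$. Therefore
\[
\mE[\|Q_jy_j\|^2\mid\cF_{j-2}=h,\ X_{i_j}]=\cQ_h(A_{i_j}).
\]
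The matrix of $\cQ_h$ is $\mE[Q_j\otimes x_{j-1}x_{j-1}^T|\cF_{j-2}=h]$. By the rank of $Q_j$ and \eqref{flat},
\[
\tr\cQ_h\le\Lambda\sqrt p\,(1+\|x_{j-2}\|^2),\qquad\|\cQ_h\|\le\Lambda p^{-1/2}(1+\|x_{j-2}\|^2).
\]
Viewing $\cQ_h(A_{i_j})$ as a form in $T_{i_j}$ multiplies these bounds by at most $k^2$. Apply \eqref{quadratic} with $s=\Lambda p$, and take a union bound over $h$. Outside an event of probability $e^{-cp}$, we get $\cQ_h(A_{i_j})\le\Lambda p^{-1/2}(1+\|x_{j-2}\|^2)$ for all $h$ at once. The exceptional event contributes at most $e^{-cp}\Lambda^{2j_*+4}\le1/p$. This proves \eqref{discard}.

\emph{The path decays.} Let $\mathcal E_j=\mE\|x_j\|^2_{K+\Gamma_{i_{j+1}}}$. Apply \eqref{energy} with $v=x_{j-1}$, for which $A_{i_j}v=x_j+r_j$. By \eqref{flat} and \eqref{discard}, the last term of \eqref{energy} has expectation at most $\Lambda p^{-1/4}s_*$ in absolute value. The same bound holds for the effect of $r_j$ on the left side. Since $\Gamma_i\preceq2kK$,
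\[
\mathcal E_j\le\Big(1-\frac1{3k}\Big)\mathcal E_{j-1}+\Lambda p^{-1/4}s_*.
\]
As $\mathcal E_0\le\Lambda$ and $\mE\|x_j\|^2\le k\mathcal E_j$, we obtain $s_*\le\Lambda+\Lambda p^{-1/4}s_*$. Thus $s_*\le\Lambda$ and $\mE\|x_{j_*}\|^2\le\Lambda p^{-1/4}$.

\emph{Summing the path.} From $G_i^{-1}A_i=-\bD_i$ we have
\[
G^{-1}x_j=-\bD_{i_j}x_{j-1}+\bD_{i_{j+1}}x_j-G_{i_j}^{-1}r_j.
\]
The first two terms telescope in $j$. On the other hand, $G^{-1}w=-\bD_1x_0-\bD_2x_0$. Let $(x_j)$ and $(x_j')$ be the paths starting with $i_1=1$ and $i_1=2$, respectively. Since $\|G\|\le k$,
\begin{equation}\label{expansion}
\Big\|w-\sum_{j=1}^{j_*}(x_j+x_j')\Big\|_{L^2}\le\Lambda p^{-1/8}.
\end{equation}
Together with \eqref{flat}, this gives $\|v^Tw\|_{L^2}\le\Lambda p^{-1/8}\|v\|$ for every fixed $v$. This proves the second bound in \eqref{three}. It also proves the bound on $\mE G-\oG$, because $\varphi\le\Lambda\|b\|^2$.

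On either path, if $i_j=2$, then $\mE[x_j|X_1,\cF_{j-1}]=\mE[x_j|\cF_{j-1}]$. So $\|\mE[x_j|X_1]\|_{L^2}\le\Lambda p^{-1/4}$ by \eqref{flat}. If $i_j=1$ and $j\ge2$, the same bound follows from
\[
\mE[x_j|X_1]=A_1\mE[x_{j-1}|X_1]-\mE[r_j|X_1].
\]
The only other term in \eqref{expansion} is $x_1=A_1m-r_1$. This proves the first bound.

Finally, $\|z^*\|_K^2=b^Tz^*$ and $b=(2K+2\Gamma-\oM^T)m$ give
\[
\|w\|_K^2=\varphi+2m^T\Gamma w-m^T\oM w.
\]
The vector $\oM w=-(\bD_1+\bD_2)z^*$ lies in $\ran J_1+\ran J_2$, so $m$ can be replaced by $x_0$ in this identity. Hence $\|w\|_K^2-\varphi=v^Tw$ for a fixed $v$ with $\|v\|\le\Lambda$, which proves the third bound.
\end{proof}

Define the variance of the solution, and the variance that remains when $X_1$ is disclosed entirely, by
\[
v(\nu_1,\nu_2)=\mE\|z^*-\mE z^*\|_K^2,\qquad
\cV(X_1)=\mE\big[\|z^*-\mE[z^*|X_1]\|_K^2\,\big|\,X_1\big].
\]
The function $\cV$ is defined for every $X_1$ and depends only on the state of node $2$. For a good pair, \eqref{three} gives
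\begin{equation}\label{variance}
(1-2\omega)\varphi\le v(\nu_1,\nu_2)\le(1+\omega)\varphi.
\end{equation}

\begin{proposition}\label{onemessage}
Consider a good pair with $v=v(\nu_1,\nu_2)>0$.
\begin{itemize}
\item[(i)] For every fixed $\hat z$, $\ \mP(\|z^*-\hat z\|_K^2\le v/2)\le C\omega$.
\item[(ii)] If $\mE\tr G\le(1+7\alpha)p$, then $\mP(\cV(X_1)<q^{2+\xi}v)\le C\omega$. The same holds with the nodes exchanged.
\end{itemize}
\end{proposition}
\begin{proof}
Scale so that $\varphi=1$. For (i), write $\hat z-m=tu$ with $\|u\|_K=1$. Then $\|w-tu\|_K^2\ge\|w\|_K^2-(u^TKw)^2$. Now use \eqref{three}, \eqref{variance} and Chebyshev's inequality.

For (ii), let $y=A_1m=-\oG J_1T_1J_1^Tm$, with blocks $y_1,y_2$. We first show that little of $y_2$ lies in the known subspace of node $2$. Let $\Pi$ project $\mR^{2p}$ onto the copy of $E_2+\ran X_2^0$ in the second block. Its rank is at most $2\theta p$.

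Let $G'=(K+\diag(\Sigma_1',\Sigma_2'))^{-1}$. By \eqref{lowrank}, $\|G'-(K+I)^{-1}\|\le2\alpha$, and $\ker(\oG-G')\cap\ker\Pi$ has codimension at most $6\theta p$. The trace of $\oG$ compressed to this subspace is therefore at least $(1-6\theta-4\alpha)p$. But $\tr\oG\le(1+8\alpha)p$ by hypothesis and Lemma \ref{posterior}, and $\Sym\oG\succeq0$. Hence $\tr(\Pi\oG)\le18\alpha p$. Since
\[
\oG J_1J_1^T\oG^T\preceq2\oG(K+\Gamma)\oG^T=\oG+\oG^T,
\]
we obtain $\|\Pi\oG J_1\|_F^2\le36\alpha p$.

Apply \eqref{quadratic} with $s=\sqrt p$, first to $\|\Pi y\|^2$ and then to the square of the last term of \eqref{energy} at the vector $x_0$. With probability at least $1-\omega$,
\begin{equation}\label{twobounds}
\|\Pi y\|^2\le C\alpha,\qquad\|y\|_K^2+\|y\|_{\Gamma_2}^2\le1+\alpha.
\end{equation}
Assume \eqref{twobounds}. The second block of $\oM y$ vanishes, so $k_-y_1=k_+y_2+g$ with $g=\Sigma_2y_2$. Substituting for $y_1$ gives
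\[
\|y\|_K^2=\frac{k_+\|y_2\|^2+2g^Ty_2+k_+\|g\|^2}{k_-^2}\le\frac{\|y_2\|^2+\|g\|^2}{k_+-1}.
\]
Both $\|y_2\|$ and $\|g\|$ are at most $(1+\alpha)\|J_2^Ty\|+10\|\Pi y\|$. Also $(1-\alpha)\|J_2^Ty\|^2\le\|y\|^2_{\Gamma_2}$ and $2/(k_+-1)=(1-q^2)/q^2$. Thus
\[
\|y\|_K^2\le\frac{1-q^2}{q^2}\big(\|y\|^2_{\Gamma_2}+C\sqrt\alpha\big),\qquad\text{and by \eqref{twobounds},}\qquad
\|y\|_K^2\le(1-q^2)(1+C\sqrt\alpha).
\]
Now $\cV(X_1)=\mE[\|w\|_K^2|X_1]-\|\mE[w|X_1]\|_K^2$. By \eqref{three} and Chebyshev's inequality, $\cV(X_1)\ge1-\|y\|_K^2-C\sqrt\omega$ outside an event of probability $C\omega$. Since $1-q^2\ge1/k$ and $k\sqrt\omega=o(1)$, \eqref{variance} gives
\[
\cV(X_1)/v\ge q^2-C\sqrt\alpha\,(1-q^2).
\]
As $q\ge1/3$, we have $q^2-q^{2+\xi}\ge q^2\xi(1-q)\ge\xi(1-q^2)/18$. The choice $\alpha=c\xi^2$ completes the proof. The argument is symmetric in the two nodes.
\end{proof}

\subsubsection{\bf Step IV}
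Fix $b=(I+K)e$ and $\varepsilon>0$. Define
\[
\beta=\frac1{\delta\theta p^2},\qquad v_R=2\varepsilon q^{-(2+2\xi)R},\qquad
\mathsf b(X_1,X_2)=\frac1\alpha\Big(\frac{\tr G}p-1-6\alpha\Big)_+.
\]
Consider a protocol without public coins, and a reference distribution that is positive on all its possible transcripts. Let $\mathsf c(X_1,X_2)$ be the divergence, from that reference, of the law of the transcript given $(X_1,X_2)$. This function is bounded and nonnegative. The infimum of $\mE\mathsf c$ over all references is the information cost.

\begin{proposition}\label{induction}
Let such a protocol have $R$ messages, and let $\hat z$ be a function of its transcript. If the inputs follow a pair of regular states with $v(\nu_1,\nu_2)\ge v_R$, then
\begin{equation}\label{claim}
\mP(\|\hat z-z^*\|_K^2\le\varepsilon)\le\beta\big(\Phi(\nu_1)+\Phi(\nu_2)+\mE\mathsf c\big)+\mE\mathsf b+(R+1)\sqrt\omega.
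\end{equation}
\end{proposition}
\begin{proof}
If some $\dim E_i>\theta p$, or if $\mE\mathsf b>1$, the right side exceeds $1$. We may therefore assume that the pair is good and that $\mE\tr G\le(1+7\alpha)p$. The case $R=0$ is Proposition \ref{onemessage}(i).

Let $R\ge1$, and suppose that node $1$ speaks first. Let $\chi(X_1)$ be the indicator of $\cV(X_1)<q^{-\xi}v_{R-1}=q^{2+\xi}v_R$. By Proposition \ref{onemessage}(ii), $\mE_{\nu_1}\chi\le C\omega$. For any state $\nu'$ of node $1$,
\[
v(\nu',\nu_2)\ge\mE_{\nu'}\cV\ge q^{-\xi}v_{R-1}(1-\mE_{\nu'}\chi).
\]
So either $v(\nu',\nu_2)\ge v_{R-1}$ or $\mE_{\nu'}\chi\ge1-q^\xi$.

Fix a value of the first message. Consider the remaining protocol, with the conditional reference distribution and its cost $\mathsf c'$. For every regular $\nu'$, under the pair $(\nu',\nu_2)$, this protocol satisfies
\[
\mP(\|\hat z-z^*\|_K^2\le\varepsilon)\le\beta\big(\Phi(\nu')+\Phi(\nu_2)+\mE\mathsf c'\big)+\mE\mathsf b+R\sqrt\omega+\frac{\mE_{\nu'}\chi}{1-q^\xi}.
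\]
In the first case above this is the induction hypothesis, and in the second it is trivial. Every term except $\Phi(\nu')$ is the expectation under $\nu'$ of a fixed bounded function of $X_1$. By Lemma \ref{regular}, the inequality holds for \emph{every} state $\nu'$.

Apply it to the posterior given the first message $M$, and average over $M$. By \eqref{split}, $\mE\Phi(\nu')\le\Phi(\nu_1)+I(X_1;M)$. By the chain rule, $I(X_1;M)+\mE\mathsf c'\le\mE\mathsf c$. The last term averages to at most $C\omega k/\xi\le\sqrt\omega$. This proves \eqref{claim}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The pair of initial states is good. For this pair, $\oM=K+I+\Delta$ with $\|\Delta\|\le\alpha$. Thus $\|\oG-(K+I)^{-1}\|\le2\alpha$, and Lemma \ref{posterior} gives $\mE\tr G\le(1+5\alpha)p$. Since $\operatorname{Var}(\tr G)\le8k^4$ by (G2), we have $\mE\mathsf b=o(1)$.

Moreover, $m=e-\oG\Delta e$, so both $\|m-e\|$ and $\|m-e\|_K$ are at most $2\alpha$. Hence $0.95\le\varphi\le1.06$, and the initial variance is at least $0.9$. By \eqref{three}, $\|z^*-e\|_K\le1.1$ with probability $1-o(1)$. Put $a_k=(k-1)^2/(4k)\ge1/8$. On this event, Lemma \ref{reduction} gives
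\[
\|y^*\|\le1+1.1\sqrt{a_k}\le4\sqrt{a_k}.
\]

Let $\hat x$ be the output of the protocol. Node $i$ can compute the $i$-th block of $(I-q\bU)^T\hat x$ from $\hat x$. Append two messages. The output node sends a rounded $\hat x$ and its own rounded block, and the other node replies with its rounded block. An $\epsilon$-optimal point has norm at most $\kappa^C$, and larger outputs may be replaced by zero. So $\mathcal{O}(d\log(d\kappa/\epsilon))=o(d^2)$ bits make public a vector $\hat y$ within $\sqrt{a_k\epsilon}$ of $(I-q\bU)^T\hat x$.

Define $\hat z$ by $\hat y=e+\frac12(I-K)(\hat z-e)$. If $\hat x$ is $\epsilon$-optimal and $\|y^*\|\le4\sqrt{a_k}$, then Lemma \ref{reduction} gives $\|\hat z-z^*\|_K^2\le25\epsilon$. Take $\varepsilon=25\epsilon$. By \eqref{rounds}, $v_{R+2}\le5/6$. Apply Proposition \ref{induction} for each value of the public coins, take the infimum over references, and average. The success probability is at most
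\[
\beta\big(2+c_\xi d^2+o(d^2)\big)+(R+3)\sqrt\omega+o(1).
\]
Here $R\le d^{2c_0}$, so $(R+3)\sqrt\omega=o(1)$. With $c_\xi=\xi\delta\theta/10$, the total is at most $\xi$ for large $d$.
\end{proof}

\subsection{Matching Protocols and Networks}
\begin{proof}[Proof of Proposition \ref{upper}]
(i) We use Peaceman--Rachford splitting \cite{lm}. The map $\mathsf P_i=2\operatorname{prox}_{f_i/k}-I$ is a $q$-contraction when $f_i$ is $\kappa$-smooth and $1$-strongly convex \cite{gb}. With $u_i^*=x^*+\nabla f_i(x^*)/k$, we have $\mathsf P_1u_1^*=u_2^*$, $\mathsf P_2u_2^*=u_1^*$ and $\operatorname{prox}_{f_i/k}u_i^*=x^*$.

Starting from $0$, the nodes alternately apply their maps and send the result, with rounding error at most $\zeta$. The last receiver applies its proximal map. Since $\|u_i^*\|\le3\kappa^{3/2}$,
\[
\|\hat x-x^*\|\le3\kappa^{3/2}q^R+\frac{\zeta}{1-q}.
\]
This is at most $\sqrt\epsilon/\kappa$ for the stated $R$ and $\zeta=(1-q)\sqrt\epsilon/(2\kappa)$. As $F(0)-F(x^*)\ge1/(2\kappa)$, the output is $\epsilon$-optimal. All vectors sent have norm at most $\kappa^C$, so the messages are short.

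(ii) The symmetric matrices of norm at most $\kappa$ have a $\lambda\kappa/2$-net, in spectral norm, with at most $(1+4/\lambda)^{d(d+1)/2}$ points. Node $1$ sends the net point nearest to its Hessian $H_1$. After a shift, node $2$ knows $\hat H_1$ with $H_1\preceq\hat H_1\preceq H_1+\lambda\kappa I$. In the norm defined by $(\hat H_1+H_2)/2$, the function $F$ is $1$-smooth and $1/\kappa'$-strongly convex, where $\kappa'=1+\lambda\kappa$.

Node $2$ runs accelerated gradient descent in this norm, using two messages per gradient. If the gradient errors are at most $\zeta$ in the dual norm, then \cite[Proposition 4]{slb} gives
\[
\sqrt{F(x_t)-F(x^*)}\le(1-\kappa'^{-1/2})^{t/2}\sqrt{2(F(0)-F(x^*))}+t\zeta\sqrt{2\kappa'}.
\]
So $t=\mathcal{O}(\sqrt{\kappa'}\log(1/\epsilon))$ and $\zeta=(\epsilon/\kappa)^C$ suffice. The same bound keeps the iterates of norm at most $\kappa^C$, so these messages are short.
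\end{proof}

\begin{proof}[Proof of Corollary \ref{path}]
Let $\mathcal N_1$ and $\mathcal N_2$ be the first and last $n_0=\lceil n/4\rceil$ nodes. Their distance is $h\ge n/4$. Take the instance \eqref{instance} with condition number $\kappa'=1+2n_0(\kappa-1)/n\ge(\kappa+1)/2$. Give the nodes of $\mathcal N_i$ the Hessian $I+\frac n{2n_0}(H_i-I)$, give the other nodes the Hessian $I$, and give all nodes the linear term of \eqref{instance}. Assumption \ref{costs} holds, and the average cost is that of the two-node instance.

Two players can simulate $t$ iterations, with all coins made public. Player $i$ runs $\mathcal N_i$. After each block of $h$ iterations, the players exchange the messages that left their sets. These determine the states of the middle nodes. The messages leaving $\mathcal N_i$ in the next block do not depend on those leaving the other set in that block, so the simulation can continue. It uses at most $\lceil t/h\rceil+1$ alternating messages and $2tB$ bits.

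Theorem \ref{main} with $\xi=1/2$ and small $\epsilon_0$ now gives $t\ge c\min\{n\sqrt\kappa\log(1/\epsilon),\,d^2/B\}$. Also $t\ge h/2$. Otherwise the output depends on the data of only one set, which contradicts Theorem \ref{main} with $R=0$. The two bounds together prove the claim.
\end{proof}

\section{Conclusions}
When $\kappa\ge4$ and both $\kappa$ and $\log(1/\epsilon)$ are at most a small power of $d$, two nodes cannot improve the worst-case Peaceman--Rachford rate by a fixed percentage without revealing $\Omega(d^2)$ bits about their Hessians. For ill-conditioned quadratics, this order of communication also suffices. In this regime, any advantage of vector-communicating quasi-Newton methods over the accelerated rate must therefore come from further structure in the costs. We have not optimized the exponent $c_0$. The exact constant on larger networks, and the exact trade-off for budgets between $d^2$ and $d^2\log\kappa$, are not determined here.

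\begin{thebibliography}{99}
\bibitem{part1} J. Zhang, H. Liu, A. M.-C. So, and Q. Ling, ``Variance-reduced stochastic quasi-Newton methods for decentralized learning: Part I,'' arXiv preprint, Jan. 2022.
\bibitem{part2} J. Zhang, H. Liu, A. M.-C. So, and Q. Ling, ``Variance-reduced stochastic quasi-Newton methods for decentralized learning: Part II,'' arXiv:2201.07733, 2022.
\bibitem{berglund} E. Berglund, S. Magn\'usson, and M. Johansson, ``Distributed Newton method over graphs: Can sharing of second-order information eliminate the condition number dependence?'' \emph{IEEE Signal Process. Lett.}, 2021.
\bibitem{dane} O. Shamir, N. Srebro, and T. Zhang, ``Communication-efficient distributed optimization using an approximate Newton-type method,'' \emph{ICML}, 2014.
\bibitem{disco} Y. Zhang and L. Xiao, ``DiSCO: Distributed optimization for self-concordant empirical loss,'' \emph{ICML}, 2015.
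\bibitem{fednl} M. Safaryan, R. Islamov, X. Qian, and P. Richt\'arik, ``FedNL: Making Newton-type methods applicable to federated learning,'' \emph{ICML}, 2022.
\bibitem{as} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' \emph{NeurIPS}, 2015.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' \emph{ICML}, 2017.
\bibitem{bhsw} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, ``The gradient complexity of linear regression,'' \emph{COLT}, 2020.
\bibitem{dem} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer, ``The matrix-vector complexity of $Ax=b$,'' arXiv:2602.04842, 2026.
\bibitem{shamir} O. Shamir, ``A simple complexity lower bound for solving $Ax=b$,'' arXiv:2609.10874, 2026.
\bibitem{tl} J. N. Tsitsiklis and Z.-Q. Luo, ``Communication complexity of convex optimization,'' \emph{J. Complexity}, 1987.
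\bibitem{vww} S. Vempala, R. Wang, and D. P. Woodruff, ``The communication complexity of optimization,'' \emph{SODA}, 2020.
\bibitem{ghadiri} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, ``Improving the bit complexity of communication for distributed convex optimization,'' arXiv:2403.19146, 2024.
\bibitem{dks} Y. Dagan, G. Kur, and O. Shamir, ``Space lower bounds for linear prediction in the streaming model,'' \emph{COLT}, 2019.
\bibitem{kw} P. Kacham and D. P. Woodruff, ``Lower bounds on adaptive sensing for matrix recovery,'' arXiv:2311.17281, 2023.
\bibitem{gpw} M. G\"o\"os, T. Pitassi, and T. Watson, ``Query-to-communication lifting for BPP,'' \emph{FOCS}, 2017.
\bibitem{austin} T. Austin, ``Measure concentration and the weak Pinsker property,'' \emph{Publ. Math. IH\'ES}, 2018.
\bibitem{soven} P. Soven, ``Coherent-potential model of substitutional disordered alloys,'' \emph{Phys. Rev.}, 1967.
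\bibitem{bms} S. T. Belinschi, T. Mai, and R. Speicher, ``Analytic subordination theory of operator-valued free additive convolution and the solution of a general random matrix problem,'' \emph{J. Reine Angew. Math.}, 2017.
\bibitem{nw} N. Nisan and A. Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM J. Comput.}, 1993.
\bibitem{ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon}. AMS, 2001.
\bibitem{bgl} D. Bakry, I. Gentil, and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{hkz} D. Hsu, S. M. Kakade, and T. Zhang, ``A tail inequality for quadratic forms of subgaussian random vectors,'' \emph{Electron. Commun. Probab.}, 2012.
\bibitem{lm} P.-L. Lions and B. Mercier, ``Splitting algorithms for the sum of two nonlinear operators,'' \emph{SIAM J. Numer. Anal.}, 1979.
\bibitem{gb} P. Giselsson and S. Boyd, ``Linear convergence and metric selection for Douglas--Rachford splitting and ADMM,'' \emph{IEEE Trans. Autom. Control}, 2017.
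\bibitem{slb} M. Schmidt, N. Le Roux, and F. Bach, ``Convergence rates of inexact proximal-gradient methods for convex optimization,'' \emph{NeurIPS}, 2011.
\end{thebibliography}
\end{document}
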